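# Truthful Fair Revenue Distribution in Data Markets with Submodular Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data markets commonly divide their revenue among sellers by Shapley shares. Joseph, Song and Chaudhury (AAMAS 2026) showed how to allocate datasets so that these shares approximately reach each seller's compensation threshold. They treat thresholds and buyer values as known, and ask how to elicit them. The usual tool, a designed payment rule, is unavailable because the Shapley rule fixes the payments. We show that, for monotone submodular utilities, the data allocation can take its place.

With known buyer values and oracle access to shares, we give a deterministic, truthful, polynomial-time auction. It divides all revenue by the Shapley rule and pays every seller it hosts at least her threshold. For any constant $c>1$, it earns a constant fraction of the best revenue attainable while paying hosted sellers $c$ times their thresholds. It may leave some sellers out, which no truthful mechanism can avoid.

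When buyer values are also private and lie in $[1,H]$, the critical slack is exactly $1+\ln H$. Any constant factor more allows an $\Omega(1/(1+\ln H))$ fraction of the benchmark, which is the optimal order. Anything less allows no fraction independent of the number of buyers.

With known buyer values and no limit on running time, we obtain two further results. One earns half of the optimal revenue with no slack whenever all thresholds are feasible. The other hosts a $1-e/c$ fraction of the largest group payable with slack $c>e$, under any compact, convex, downward-closed payment constraint.

**CCS CONCEPTS:** • Theory of computation → Algorithmic mechanism design.

**KEYWORDS:** Data marketplace; fairness; Shapley value; truthfulness

## 1 INTRODUCTION

A data market answers prediction requests with datasets that belong to other parties, and shares the proceeds with them. Since the work of Agarwal, Dahleh and Sarkar [1], the standard way to share has been the Shapley rule. Joseph, Song and Chaudhury [11] observed that a seller's income under this rule depends heavily on which datasets are used alongside hers. Their problem, Fair-Revenue-Max, asks for the data allocation of highest revenue that pays each seller $j$ a threshold $\tau_j$. For submodular utilities and $m$ sellers, they approximate both revenue and thresholds within $\tilde O(\log m)$.

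Only the seller knows what her data costs to curate and license, and only the buyer knows what accuracy is worth to him. A market that simply honors reported thresholds invites sellers to inflate them. Eliciting both sides truthfully is posed as an open problem in [11].

The difficulty is that truthfulness determines what each seller must be paid, and so does the Shapley rule. The two amounts generally differ, and earlier work resolves the conflict by giving up the Shapley rule [8]. In this paper, we keep both. The dependence of shares on the allocation, which motivates [11], gives the market enough control to make Shapley payments *equal* to truthful payments.

### 1.1 Our Contributions

**The Strategic Problem.** There is a set $N$ of $m$ sellers, and there are $n$ buyers. Buyer $i$ gains accuracy $u_i(S)$ from the datasets in $S\subseteq N$ and values each unit at $\mu_i$. The functions $u_i$ are public and monotone, with $u_i(\emptyset)=0$. Seller $j$'s share of $u_i(S)$ is $\psi^i_j(S)$, which is zero for $j\notin S$.

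An *outcome* consists of a set $W$ of *hosted* sellers, a unit price $q_i\ge0$ for each buyer, and a distribution $x_i$ over subsets of $W$ for each buyer. Here $x_{i,S}$ is the fraction of $i$'s requests answered with $S$, and $S=\emptyset$ is allowed.

- Buyer $i$ receives accuracy $a_i=\sum_S x_{i,S}u_i(S)$, pays $q_ia_i$, and has utility $(\mu_i-q_i)a_i$.
- Seller $j$ receives $p_j=\sum_i q_i\sum_S x_{i,S}\psi^i_j(S)$. Her utility is $p_j-\tau_j$ if she is hosted and $0$ otherwise, where $\tau_j>0$.

There are no other transfers, so the revenue is $\sum_i q_ia_i=\sum_jp_j$. A mechanism is *truthful* if honest reporting is a dominant strategy and gives every agent nonnegative utility.

Write $U=\sum_i\mu_iu_i$ and $\Psi_j=\sum_i\mu_i\psi^i_j$. For a vector $y$, write $y(S)=\sum_{j\in S}y_j$. For a *slack* $c\ge1$, let $\mathrm{OPT}_c$ be the highest revenue of an outcome with $q=\mu$ that pays every hosted seller at least $c\tau_j$. This benchmark knows all private information. Fair-Revenue-Max is the case $c=1$ with the added requirement $W=N$.

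We also want a guarantee for each individual seller. Call $W$ *viable* if $\Psi_k(W)\ge\tau_k$ for all $k\in W$. The *entry share* of seller $j$ is

$$s_j=\min\{\Psi_j(W\cup\{j\}) : W\subseteq N\setminus\{j\}\text{ is viable}\}.$$

It is what she would earn by joining the least favorable group of rivals that can afford to be in the market. For submodular utilities it is at least her Shapley share $\Psi_j(N)$ in the full market, and it can be $m$ times larger.

**Polynomial-Time Mechanisms.** Our main result is an auction whose guarantees do not depend on the size of the market.

**Theorem 1.** *Suppose that utilities are monotone submodular, buyer values are known, and shares are available through an oracle. For every $\varepsilon\in(0,1)$, there is a deterministic truthful mechanism, running in time polynomial in $m$, $n$ and $1/\varepsilon$, with the following properties.*

*(a) For every $S\subseteq N$, its revenue is at least $\varepsilon\big((1-\varepsilon)^2U(S)-\tau(S)\big)$. In particular, it earns at least $\varepsilon^2(1-\varepsilon)^2\,\mathrm{OPT}_c$ for $c=(1-\varepsilon)^{-3}$.*

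*(b) Every seller with $\tau_j\le\varepsilon(1-\varepsilon)s_j$ is hosted and paid at least $\varepsilon(1-\varepsilon)s_j$.*

Value oracles suffice if the market uses sampled Shapley shares (Section 2). Theorem 1 has constant factors where [11] has logarithmic ones. The two results are not directly comparable, because [11] keeps every seller in the market.

We next let buyers be strategic. Throughout, $h=1+\ln H$.

**Theorem 2.** *Suppose that buyer values are private and lie in a known interval $[1,H]$.*

*(a) Let thresholds be private too, with monotone submodular utilities and a share oracle. For every $\varepsilon\in(0,1)$, there is a polynomial-time randomized mechanism that is truthful for both sides under every outcome of its coins. Its expected revenue is at least $\varepsilon^2(1-\varepsilon)^2\,\mathrm{OPT}_c/h$ for $c=h(1-\varepsilon)^{-3}$.*

*(b) Let thresholds be public, with arbitrary monotone utilities. Any algorithm for Fair-Revenue-Max can be made truthful for buyers, with polynomial overhead, so that every seller keeps a $1/(6h)$ fraction of her payment.*

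**Removing the Slack and Retaining Sellers.** The next two results make no claim about running time. The first compares directly with the optimum of [11].

**Theorem 3.** *Suppose that utilities are monotone submodular and buyer values are known. There is a truthful mechanism, consisting of random take-it-or-leave-it offers, that earns in expectation at least half of the optimum of Fair-Revenue-Max whenever that problem is feasible.*

The second applies to any procurement problem whose payments must lie in a given convex set. We write $\tau|_S$ for $\tau$ with the entries outside $S$ set to zero.

**Theorem 4.** *Let $K\subseteq\mathbb R^N_{\ge0}$ be nonempty, compact, convex and downward closed, and let $v_j>0$ be public weights. There is a deterministic truthful mechanism with payment vector in $K$ whose hosted set $W$ satisfies*

$$v(S\setminus W)\le\frac{\ln\frac1{1-\delta}}{\ln(\delta c)}\,v(W)$$

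*for all $c>1$, all $\delta\in(1/c,1)$, and all $S$ with $c\tau|_S\in K$. In particular, $v(W)\ge(1-e/c)\,v(S)$ when $c>e$. This applies to data markets with monotone submodular utilities and known buyer values.*

**Limits.** Finally, we show why these results need their restrictions.

**Theorem 5.** *The following hold under the Shapley rule. Parts (a)–(c) hold even for mechanisms that are truthful only in expectation.*

*(a) For $m\ge8c$, every truthful mechanism leaves out $\Omega(m/c)$ sellers in expectation on some submodular instance in which all sellers can be paid $c$ times their thresholds.*

*(b) With private values in $[1,H]$ and a single seller, no truthful mechanism guarantees a fraction of $\mathrm{OPT}_c$ larger than $1/h$, for any $c$. If $c<h$, none guarantees a positive fraction independent of $n$.*

*(c) With superadditive utilities, every truthful mechanism earns only $O(c/\sqrt m)\cdot\mathrm{OPT}_c$ on some instance, even with known buyer values.*

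*(d) With submodular utilities and no private information, approximating $\mathrm{OPT}_1$ within $m^{1-\delta}$ is NP-hard for every $\delta>0$.*

### 1.2 Related Work

The marketplace of [1] is truthful for buyers, but its sellers have no private costs. Lotteries over bundles with Shapley shares also appear in data exchange [5]. Fan, Rotello and Karimireddy [8] show that Shapley payments are not truthful under the welfare-maximizing allocation. They use Myerson and VCG payments instead, and ask for approximation guarantees when both sides are strategic. Compensation design [2] studies the equilibria of payment rules when participation is voluntary and there are no bids.

The closest algorithmic work is that of Deng et al. [7], who turn submodular maximization algorithms into procurement auctions. Our offers of scaled marginal contributions come from their use of the cost-scaled greedy algorithm [18]. Their payments need not obey a sharing rule, and their auctioneer may keep a surplus. Our mechanism is a descending clock auction [12, 14], a format also used in budget-feasible procurement [3, 20]. Matching target shares with nested bundles resembles sub-assortment sampling in revenue management [9].

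Moulin mechanisms [15] also use cross-monotone shares, but there an agent's departure hurts those who remain. Here it helps them, so that argument does not apply.

Theorem 3 adapts the symmetric-game argument of [4, 17] to revenue. Neogi, Pashkovich and Swamy [17] introduced procurement under general payment constraints and treated several families of them. Theorem 4 covers every compact, convex, downward-closed constraint, but requires slack and an additive objective. Its use of VCG reasoning on logarithms is in the spirit of [6]. Theorem 5(b) follows the classical analysis of public goods with many agents [13, 19].

## 2 PAYING THROUGH THE ALLOCATION

For monotone submodular utilities, we use three properties of the shares:

- **(R1)** $\sum_{j\in S}\psi^i_j(S)=u_i(S)$.
- **(R2)** $\psi^i_j(S)\ge\psi^i_j(T)$ whenever $j\in S\subseteq T$.
- **(R3)** $\psi^i_j(S)\ge u_i(\{j\})/m$ whenever $j\in S$.

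The Shapley share is the average, over all orders of $N$, of $j$'s marginal contribution to her predecessors in $S$. Telescoping gives (R1), and submodularity gives (R2). Property (R3) holds because $j$ comes first in a $1/m$ fraction of the orders.

The same reasoning applies to any fixed list of orders that is closed under cyclic shifts. Such a list needs only value oracles. Take $O(m^2(m+\log n)/\delta^2)$ random orders together with their shifts. By (R3), Hoeffding's inequality and a union bound over $(i,j,S)$, all sampled shares are within a factor $1\pm\delta$ of the Shapley shares with probability at least $1-2^{-m}$. Our mechanisms are exactly truthful under the sampled rule, whichever list is drawn.

Unless stated otherwise, we set $q=\mu$. We discard sellers with $U(\{j\})=0$, who can never be paid, and write $U(j\mid A)=U(A\cup\{j\})-U(A)$.

**Draining.** Given a set $A$ and positive targets $(b_j)_{j\in A}$, the process $\mathrm{Drain}(A,b)$ runs in continuous time. At time $t$, let $R(t)$ be the set of sellers in $A$ who have received less than their targets. All buyers are served with $R(t)$, so each $j\in R(t)$ earns at rate $\Psi_j(R(t))>0$. Let $t_j(A)$ be the time at which $j$ reaches her target.

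The process has at most $|A|$ phases and can be computed in polynomial time. Time represents a fraction of the requests. If the process ends by time $\theta\le1$, it therefore pays exactly $b$ using at most a $\theta$ fraction of each buyer's requests.

**Lemma 1.** *Fix the targets $b$.*

*(a) If $j\in B\subseteq A$, then $t_j(B)\le t_j(A)$.*

*(b) If $b_j\le\theta\,\Psi_j(A)$ for all $j\in A$, then $\mathrm{Drain}(A,b)$ ends by time $\theta$.*

*(c) The set $T=\{j\in A:t_j(A)>\theta\}$ satisfies $\theta\,U(T)\le b(A)$.*

*Proof.* (a) Suppose not, and choose a counterexample $j$ with $t_j(A)$ smallest. Consider a time $t<t_j(A)$. By minimality, every seller of $B$ who has finished by time $t$ in the process for $A$ has also finished in the process for $B$. So the bundle served for $B$ is contained in the bundle served for $A$, and both contain $j$. By (R2), $j$ earns at least as fast in the process for $B$. She therefore finishes by time $t_j(A)$, a contradiction.

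(b) By (R2), $j$ earns at rate at least $\Psi_j(A)$ until she finishes.

(c) Up to time $\theta$, the served bundle contains $T$. By (R1) and monotonicity, the sellers together earn at rate at least $U(T)$. They never receive more than $b(A)$ in total. ∎

Let $K_\psi$ be the set of payment vectors of all outcomes with $q=\mu$. It is a polytope.

**Lemma 2.** *If $y\in K_\psi$ and $0\le p\le y$, then $p$ is the payment vector of an outcome that hosts exactly $W=\{j:p_j>0\}$.*

*Proof.* Let $K_W$ be the polytope of payment vectors of outcomes that host $W$. If $p\notin K_W$, some vector $w$ satisfies $w\cdot p>w\cdot z$ for all $z\in K_W$. Put $J=\{j\in W:w_j>0\}$.

Take an allocation that pays $y$, and intersect all its bundles with $J$. By (R2), the resulting $z\in K_W$ is at least $y$ on $J$, and it is zero elsewhere. Hence $w\cdot z\ge\sum_{j\in J}w_jp_j\ge w\cdot p$, a contradiction. ∎

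## 3 THE CLOCK AUCTION

Put $\theta=1-\varepsilon$. The auction reserves a $\theta$ fraction of the requests for sellers priced by their marginal contributions, which secures revenue. The remaining $\varepsilon$ fraction serves a pool of other sellers, which secures the entry shares.

### 3.1 The Mechanism

Each seller $j$ has a current price $p_j$, initially $U(\{j\})$. She is *active* as long as she has accepted every price offered to her, including the first.

The auction also keeps a set $A$ of *anchored* sellers, initially empty. Each $j\in A$ has a fixed anchor $b_j$. A seller stays in $A$ even if she later becomes inactive. At every moment, define

$$F=\{j\in A:t_j(A)\le\theta\},\qquad M=\{\text{active sellers}\}\setminus F,$$

where the times refer to $\mathrm{Drain}(A,b)$. We call $M$ the *pool*. A set $C$ is *affordable* if $p_j\le\varepsilon\,\Psi_j(C)$ for all $j\in C$. By (R2), subsets of affordable sets are affordable.

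While $M$ is not affordable, repeat the following steps.

1. Find an inclusion-minimal unaffordable set $C\subseteq M$, and a seller $j\in C$ with $p_j>\varepsilon\,\Psi_j(C)$.
2. If $j\notin A$ and $\theta^2U(j\mid A)\ge\theta p_j$, set $p_j:=\theta^2U(j\mid A)$ and call this an *anchor offer*. Otherwise, set $p_j:=\theta p_j$.
3. Offer $p_j$ to $j$. If she accepts an anchor offer, add her to $A$ with $b_j:=p_j$.

When the loop ends, host all active sellers. Serve the buyers according to $\mathrm{Drain}(F,b)$ and then $\mathrm{Drain}(M,p)$. Answer any remaining requests with $\emptyset$.

**Lemma 3.** *The following hold throughout the auction.*

*(a) Every active seller $j\notin A$ has $p_j\ge\theta^2U(j\mid A)$. Every offer to a seller outside $A$ satisfies the same bound.*

*(b) Step 2 multiplies $p_j$ by a factor in $[\theta,1]$.*

*(c) Every seller in $F$ is active and has $p_j=b_j$.*

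*Proof.* Part (a) holds initially, and both branches of Step 2 preserve it. It also survives the growth of $A$, by submodularity.

An anchor offer does not raise the price, by (a). It is at least $\theta$ times the old price, by the test in Step 2. This proves (b).

For (c), recall that $A$ only grows and anchors never change. By Lemma 1(a), an anchored seller who is outside $F$ never enters it later. So a member of $F$ has been in $F$ ever since she accepted her anchor offer. Only sellers in $M$ receive new offers. ∎

### 3.2 Proof of Theorem 1

**Running time.** A seller is chosen only while $p_j>\varepsilon\,\Psi_j(C)\ge\varepsilon\,U(\{j\})/m$. She thus receives at most one anchor offer and at most $1+\varepsilon^{-1}\ln(m/\varepsilon)$ other offers in the loop. The set $C$ is found in one pass through $M$, deleting a seller whenever the remainder is still unaffordable.

**Exact payments.** By Lemma 1(a), every $j\in F$ has $t_j(F)\le t_j(A)\le\theta$. The final pool is affordable, so $\mathrm{Drain}(M,p)$ ends by time $\varepsilon$, by Lemma 1(b). The two processes together take time at most $1$ and define a valid allocation. By Lemma 3(c), the shares of each hosted seller add up to exactly her final price.

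**Truthfulness.** The honest strategy accepts a price if and only if it is at least $\tau_j$. Consider the first point at which a seller deviates. If she rejects a price of at least $\tau_j$, she gets $0$, whereas honesty gives at least $0$. If she accepts a price below $\tau_j$, she gets at most $0$ because prices never rise, whereas honesty gives $0$.

These comparisons hold whatever the others do, so the auction is even obviously strategy-proof [12]. Simulating it on reported thresholds gives a truthful direct mechanism.

**Revenue.** Let $A$, $F$ and $M$ denote the final sets. The anchors are $\theta^2$ times the marginal contributions in the order in which sellers joined $A$. Telescoping and submodularity give

$$b(A)=\theta^2U(A),\qquad b(T)\le\theta^2U(T)\quad\text{for all }T\subseteq A.$$

By Lemma 1(c), $\theta\,U(A\setminus F)\le b(A)$. Hence $b(A\setminus F)\le\theta\,b(A)$, and

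$$b(F)\ge\varepsilon\,\theta^2U(A).\tag{1}$$

Now take $j\notin A$. If she is active, then $j\in M$ and $\theta^2U(j\mid A)\le p_j$. Otherwise she rejected an offer, and Lemma 3(a) with submodularity gives $\theta^2U(j\mid A)<\tau_j$. For every $S\subseteq N$, it follows from (1) that

$$\theta^2U(S)\le\theta^2U(A)+\sum_{j\in S\setminus A}\theta^2U(j\mid A)\le\frac{b(F)}{\varepsilon}+p(M)+\tau(S).$$

The revenue is $b(F)+p(M)$, so it is at least $\varepsilon(\theta^2U(S)-\tau(S))$.

Let $S^*$ be the hosted set of an outcome that attains $\mathrm{OPT}_c$. Then

$$U(S^*)\ge\mathrm{OPT}_c\ge c\,\tau(S^*).\tag{2}$$

For $c=\theta^{-3}$, the revenue is at least $\varepsilon(\theta^2-\theta^3)\mathrm{OPT}_c=\varepsilon^2\theta^2\,\mathrm{OPT}_c$.

**Entry shares.** The empty set is viable, so the first offer to $j$ is at least $s_j$. Suppose that $j$ is later chosen from a minimal set $C$. Then $C\setminus\{j\}$ is affordable and its members are active. Each such member $k$ satisfies

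$$\tau_k\le p_k\le\varepsilon\,\Psi_k(C\setminus\{j\}),$$

so $C\setminus\{j\}$ is viable. Before the step, therefore, $p_j>\varepsilon\,\Psi_j(C)\ge\varepsilon s_j$. After it, $p_j>\varepsilon\theta s_j$ by Lemma 3(b). Seller $j$ is thus never offered less than $\varepsilon\theta s_j$, which proves (b). ∎

## 4 STRATEGIC BUYERS

*Proof of Theorem 2(a).* We use the standard random price for a bounded range. Let $q=1$ with probability $1/h$, and give $q$ density $1/(hq)$ on $(1,H]$. For every $\mu\in[1,H]$,

$$\mathbb E\big[q\cdot\mathbf 1[q\le\mu]\big]=\frac{1+(\mu-1)}{h}=\frac\mu h.$$

Offer the unit price $q$ to every buyer. Those who decline receive nothing. Run the auction of Section 3 for those who accept, treating $q$ as their value.

A buyer who accepts gets $(\mu_i-q)a_i$ for some $a_i\ge0$. It is therefore dominant to accept exactly when $\mu_i\ge q$. Sellers cannot influence this stage, so their incentives are unchanged.

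The auction runs with the function $U^q=\sum_i q\,\mathbf 1[q\le\mu_i]\,u_i$, whose expectation is $U/h$. Apply Theorem 1(a) to the fixed set $S^*$ of (2), with $c=h\theta^{-3}$. The expected revenue is at least

$$\varepsilon\Big(\frac{\theta^2U(S^*)}h-\tau(S^*)\Big)\ge\frac{\varepsilon^2\theta^2}{h}\,\mathrm{OPT}_c.\qquad∎$$

*Proof of Theorem 2(b).* Ignore buyers with $u_i(N)=0$. A buyer who reports $\mu$ is assigned the accuracy and payment

$$a_i(\mu)=\frac{u_i(N)}3\Big(1+\frac{\ln\mu}h\Big),\qquad P_i(\mu)=\mu\,a_i(\mu)-\int_1^\mu a_i(z)\,dz=\frac{u_i(N)}3\Big(1+\frac{\mu-1}h\Big).$$

Neither depends on the other reports, and $a_i$ is nondecreasing. This menu is therefore truthful [16]. Since $a_i(\mu)\le\frac23u_i(N)$ and $P_i(\mu)\ge\mu\,u_i(N)/(3h)$, the unit price $P_i(\mu)/a_i(\mu)$ is at least $\mu/(2h)$.

Run the given algorithm on the reports, and follow its allocation for one third of each buyer's requests. This supplies accuracy at most $u_i(N)/3\le a_i(\mu)$. The shortfall is at most $\frac23u_i(N)$, so it can be supplied exactly by answering the remaining requests with $N$ or $\emptyset$.

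Shapley shares of monotone utilities are nonnegative. Each seller thus receives at least $\frac13\cdot\frac1{2h}$ of her payment under the algorithm. ∎

## 5 EXACT THRESHOLDS AND SELLER RETENTION

### 5.1 Half of the Optimum without Slack

*Proof of Theorem 3.* For $p,y\in K_\psi$, let $f(p,y)=\sum_jp_j\,\mathbf 1[p_j\ge y_j]$. Then

$$f(p,y)+f(y,p)\ge\sum_j\max(p_j,y_j)\ge\frac{p(N)+y(N)}2.\tag{3}$$

We claim that some distribution $\Lambda$ on $K_\psi$ satisfies

$$\mathbb E_{p\sim\Lambda}\,f(p,y)\ge y(N)/2\qquad\text{for all }y\in K_\psi.\tag{4}$$

First take a finite set $Y\subseteq K_\psi$, and consider the zero-sum game on $Y\times Y$ with payoff $f(p,y)-y(N)/2$. If $p$ and $y$ are drawn independently from the same distribution, the expected payoff is nonnegative by (3). By the minimax theorem, some $\Lambda$ satisfies (4) for all $y\in Y$.

For fixed $y$, the function $f(\cdot,y)$ is bounded and upper semicontinuous. The distributions satisfying (4) for that $y$ therefore form a weakly closed set. These sets have the finite intersection property, and the space of distributions on $K_\psi$ is weakly compact. The claim follows.

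The mechanism draws $p\sim\Lambda$ and offers $p_j$ to each seller $j$. By Lemma 2, it can host exactly those who accept a positive offer and pay each of them exactly $p_j$. The offers do not depend on the reports, so the mechanism is truthful.

Let $y$ be the payment vector of an optimal solution of Fair-Revenue-Max. Since $y\ge\tau$, every seller with $p_j\ge y_j$ accepts. The revenue is thus at least $f(p,y)$, and (4) completes the proof. ∎

### 5.2 Convex Payment Constraints

*Proof of Theorem 4.* Discard the sellers whose coordinate vanishes on all of $K$. By convexity, $K$ then contains a strictly positive vector. For $W\subseteq N$, define

$$G(W)=\max_{y\in K}\sum_{j\in W}v_j\ln y_j,\qquad\Gamma(W)=G(W)-\sum_{j\in W}v_j\ln\tau_j.$$

The mechanism hosts a set $W$ that maximizes $\Gamma$. For each seller $j$, define $p_j$ by

$$v_j\ln p_j=\max_{T\ni j}\big(\Gamma(T)+v_j\ln\tau_j\big)-\max_{T\not\ni j}\Gamma(T),$$

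and pay $p_j$ to $j$ if she is hosted.

The number $p_j$ does not depend on $\tau_j$. Seller $j$ is hosted if $\tau_j<p_j$, and she is not hosted if $\tau_j>p_j$. The mechanism is therefore truthful.

Let $y\in K$ attain $G(W)$. For $j\in W$, the first maximum above is attained at $W$, and the second is at least $\Gamma(W\setminus\{j\})$. Hence

$$v_j\ln p_j\le G(W)-G(W\setminus\{j\})\le v_j\ln y_j,$$

where the last step uses $y$ as a candidate for $G(W\setminus\{j\})$. So $p|_W\le y$, and the payment vector lies in $K$.

Now suppose that $c\tau|_S\in K$. By convexity, $(1-\delta)y+\delta c\,\tau|_S\in K$. Using this vector for $W\cup S$ gives

$$\Gamma(W)\ge\Gamma(W\cup S)\ge\Gamma(W)+v(W)\ln(1-\delta)+v(S\setminus W)\ln(\delta c).$$

Rearranging proves the main inequality.

For $c>e$, take $\delta=e/c$. Then $v(S\setminus W)\le v(W)\ln\frac c{c-e}\le\frac e{c-e}v(W)$, so $v(S)\le\frac c{c-e}v(W)$.

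In a data market, take $K=K_\psi$. Lemma 2 shows that it is downward closed and that the payments can be delivered exactly. ∎

When all thresholds are jointly feasible with logarithmic slack, most sellers can also be retained in polynomial time.

**Proposition 1.** *In the setting of Theorem 1, let $L=1+\ln\big(m\,U(N)/\min_jU(\{j\})\big)$. There is a deterministic truthful polynomial-time mechanism that leaves out at most $mL/c$ sellers whenever all sellers can be paid $c$ times their thresholds.*

*Proof.* Let $P=\{y\ge0:y(T)\le U(T)\text{ for all }T\}$. By (R1), (R2) and monotonicity, $K_\psi\subseteq P$. Fujishige [10] shows that there is a vector $b\in P$ with $b(T_z)=U(T_z)$ for every sublevel set $T_z=\{j:b_j\le z\}$. It can be computed in polynomial time by submodular minimization. Since $U(T_0)=0$, the vector $b$ is positive. For every $y\in P$,

$$\sum_j\frac{y_j}{b_j}=\int_0^\infty y(T_z)\frac{dz}{z^2}\le\int_0^\infty b(T_z)\frac{dz}{z^2}=m.\tag{5}$$

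Applying (5) to the vector that gives $U(\{j\})$ to $j$ alone yields $b_j\ge U(\{j\})/m$.

In $\mathrm{Drain}(N,b)$, the total unpaid amount $D$ falls at rate $U(R)\ge b(R)\ge\max(D,\min_jb_j)$. The process therefore ends by time $1+\ln(b(N)/\min_jb_j)\le L$. With targets $b/L$, it ends by time $1$.

Offer $b_j/L$ to each seller. By Lemma 1(a), any set of accepting sellers can be paid exactly. If $c\tau\in P$, each seller who refuses contributes more than $c/L$ to the sum in (5) for $y=c\tau$. So at most $mL/c$ sellers refuse. ∎

## 6 LIMITS

We now prove Theorem 5. Fix the reports of everyone except seller $j$. Let $z(t)$ be her probability of being hosted when she reports $t$, and let $P(t)$ be her expected payment. Truthfulness makes $z$ nonincreasing. For $t<t'$, it also gives

$$P(t)\ge P(t')+t\big(z(t)-z(t')\big)\ge P(t')\ge t'z(t').\tag{6}$$

**(a) Some sellers must be left out.** Take one buyer with $\mu=1$ and $u(S)=\mathbf 1[S\ne\emptyset]$, and let $k=\lfloor m/(8c)\rfloor$. For $T\subseteq N$, let the profile $\tau^T$ equal $1/(2ck)$ on $T$ and $1/(2cm)$ elsewhere. If $|T|=k$, then $c\,\tau^T(N)\le1$, so singleton bundles can pay everyone $c$ times her threshold.

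Let $|T|=k-1$. The expected payments at $\tau^T$ total at most $1$, so (6) gives

$$\sum_{j\notin T}z_j\big(\tau^{T\cup\{j\}}\big)\le2ck.$$

Average over $T$. For a uniformly random $k$-set $T'$, a random member is hosted at $\tau^{T'}$ with probability at most $2ck/(m-k+1)<1/2$. Hence some $\tau^{T'}$ leaves out at least $k/2$ sellers in expectation.

**(b) The factor $h$ is necessary.** Take one seller, whose data gives accuracy $1$ to each of $n$ buyers. Draw the values independently with $\Pr[\mu_i\ge t]=1/t$ on $[1,H]$, so that $\mathbb E\mu_i=h$.

Fix the other reports, and let $a_i(\mu)$ be buyer $i$'s expected accuracy. His expected payment is at most $\mu\,a_i(\mu)-\int_1^\mu a_i$ [16]. Averaged over $\mu$, this bound equals

$$\int_1^H\frac{a_i(t)}t\,dt+a_i(H)-\int_1^H\frac{a_i(t)}t\,dt=a_i(H).$$

Let $I$ indicate that the seller is hosted, and let $Z=H\cdot|\{i:\mu_i=H\}|$. Every accuracy is at most $I$, so the expected revenue is at most $\mathbb E[ZI]$. Moreover, $\mathbb EZ=n$ and $\operatorname{Var}Z\le nH$.

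With $n=1$ and $\tau=1/c$, the expected revenue is at most $1$, while $\mathbb E\,\mathrm{OPT}_c=h$. This proves the first claim.

For $c<h$, choose $\delta>0$ with $c(1+\delta)<h$, and set $\tau=(1+\delta)n$. The seller's expected utility is nonnegative, so $\tau\,\mathbb EI\le\mathbb E[ZI]$. By the Cauchy–Schwarz inequality,

$$\delta n\,\mathbb EI\le\mathbb E[(Z-n)I]\le\sqrt{nH\,\mathbb EI}.$$

Thus $\mathbb EI\le H/(\delta^2n)$, and the expected revenue is at most $H/\delta^2+H/\delta$. By the law of large numbers, $\sum_i\mu_i\ge c\tau$ with probability tending to $1$. In that event $\mathrm{OPT}_c\ge n$, so the guaranteed fraction tends to $0$.

**(c) Complements.** Take sellers $0,1,\dots,k$ with $k=m-1\ge2$, and let $\beta=1/\sqrt k$. There is one buyer, with $\mu=1$ and

$$u(S)=\mathbf 1[S=N]+\beta\cdot\mathbf 1[0\in S\text{ and }|S|\ge2].$$

This function is monotone and vanishes on sets that omit seller $0$, so it is superadditive.

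In the base profile, all thresholds equal $\beta/(4cm)$. For $j\ge1$, the profile $\tau^j$ raises seller $j$'s threshold to $\beta/(4c)$. Splitting the requests evenly between $N$ and $\{0,j\}$ pays $j$ at least $\beta/4$ and everyone at least $1/(2m)$. Hence $\mathrm{OPT}_c\ge1/2$ at $\tau^j$.

The expected payments at the base profile total at most $2$. By (6), some $j$ has $z_j(\tau^j)\le8c/(\beta k)=8c\beta$. Without $j$, no bundle is worth more than $\beta$. The expected revenue at $\tau^j$ is therefore at most $(1+8c)\beta$.

**(d) Slack is needed in polynomial time.** Given a graph on $N$, let $E(S)$ be the set of edges inside $S$. Take one buyer with $\mu=1$ and $u(S)=m|S|-|E(S)|$. This function is monotone and submodular. Its Shapley shares are $\psi_j(S)=m-\deg_S(j)/2$, where $\deg_S(j)$ counts the neighbors of $j$ in $S$.

Set $\tau_j=m$ for all $j$. A hosted seller reaches her threshold only if every bundle used contains her and none of her neighbors. So the hosted set must be independent. Conversely, any independent set $W$ can be hosted with revenue $m|W|$. Thus $\mathrm{OPT}_1$ is $m$ times the independence number, which is NP-hard to approximate within $m^{1-\delta}$ [21]. ∎

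## 7 SUMMARY AND FUTURE DIRECTIONS

With submodular utilities, a data market can keep the Shapley rule and still elicit thresholds and values truthfully, provided that it may leave some sellers out. Against a benchmark with any constant slack above $1$, private thresholds cost only a constant factor in revenue. Private values in $[1,H]$ cost a further factor of $1+\ln H$ in both slack and revenue, and this loss is unavoidable.

Three questions remain. First, Theorem 3 needs all thresholds to be jointly feasible. We do not know whether a truthful mechanism, with unlimited computation, can earn a constant fraction of $\mathrm{OPT}_1$ on every submodular instance. Second, Theorem 4 maximizes an additive objective, and an extension to submodular objectives would carry the theory of budget feasibility over to all convex payment constraints. Third, Theorem 5(c) rules out general complements but leaves open subadditive utilities, for which Shapley shares need not satisfy (R2).

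## REFERENCES

[1] Anish Agarwal, Munther A. Dahleh, and Tuhin Sarkar. 2019. A Marketplace for Data: An Algorithmic Solution. In *EC*.

[2] Ioannis Anagnostides, Kshipra Bhawalkar, Christopher Liaw, Aranyak Mehta, Renato Paes Leme, Yifeng Teng, Grigoris Velegkas, and Weiqiang Zheng. 2026. Compensation Design. arXiv:2607.14438.

[3] Eric Balkanski, Pranav Garimidi, Vasilis Gkatzelis, Daniel Schoepflin, and Xizhi Tan. 2022. Deterministic Budget-Feasible Clock Auctions. In *SODA*.

[4] Xiaohui Bei, Ning Chen, Nick Gravin, and Pinyan Lu. 2017. Worst-Case Mechanism Design via Bayesian Analysis. *SIAM Journal on Computing* 46, 4.

[5] Aditya Bhaskara, Sreenivas Gollapudi, Sungjin Im, Kostas Kollias, Kamesh Munagala, and Govind S. Sankar. 2024. Data Exchange Markets via Utility Balancing. In *WWW*.

[6] Richard Cole, Vasilis Gkatzelis, and Gagan Goel. 2013. Mechanism Design for Fair Division: Allocating Divisible Items without Payments. In *EC*.

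[7] Yuan Deng, Amin Karbasi, Vahab Mirrokni, Renato Paes Leme, Grigoris Velegkas, and Song Zuo. 2024. Procurement Auctions via Approximately Optimal Submodular Optimization. arXiv:2411.13513.

[8] Dongyang Fan, Tyler J. Rotello, and Sai Praneeth Karimireddy. 2025. From Fairness to Truthfulness: Rethinking Data Valuation Design. arXiv:2504.05563. Also titled *Do Data Valuations Make Good Data Prices?*

[9] Yiding Feng, Rad Niazadeh, and Amin Saberi. 2022. Near-Optimal Bayesian Online Assortment of Reusable Resources. In *EC*.

[10] Satoru Fujishige. 1980. Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector. *Mathematics of Operations Research* 5, 2.

[11] Nathan Joe Joseph, Jiaxin Song, and Bhaskar Ray Chaudhury. 2026. Fair Revenue Distribution in Data Markets: Extended Abstract. In *AAMAS*.

[12] Shengwu Li. 2017. Obviously Strategy-Proof Mechanisms. *American Economic Review* 107, 11.

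[13] George J. Mailath and Andrew Postlewaite. 1990. Asymmetric Information Bargaining Problems with Many Agents. *Review of Economic Studies* 57, 3.

[14] Paul Milgrom and Ilya Segal. 2020. Clock Auctions and Radio Spectrum Reallocation. *Journal of Political Economy* 128, 1.

[15] Hervé Moulin and Scott Shenker. 2001. Strategyproof Sharing of Submodular Costs: Budget Balance versus Efficiency. *Economic Theory* 18, 3.

[16] Roger B. Myerson. 1981. Optimal Auction Design. *Mathematics of Operations Research* 6, 1.

[17] Rian Neogi, Kanstantsin Pashkovich, and Chaitanya Swamy. 2024. Budget-Feasible Mechanism Design: Simpler, Better Mechanisms and General Payment Constraints. In *ITCS*.

[18] Sofia Maria Nikolakaki, Alina Ene, and Evimaria Terzi. 2021. An Efficient Framework for Balancing Submodularity and Cost. In *KDD*.

[19] Peter Norman. 2004. Efficient Mechanisms for Public Goods with Use Exclusions. *Review of Economic Studies* 71, 4.

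[20] Yaron Singer. 2010. Budget Feasible Mechanisms. In *FOCS*.

[21] David Zuckerman. 2007. Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.
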